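# Feedback vs periodicity: perception scheduling for robots with identical axes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot with several perception modes of different latencies can select them according to its state, or follow a periodic schedule fixed in advance. We ask how much the first option gains when the robot consists of $d$ identical, decoupled linear axes sharing one schedule. Let $g_d$ be the gain in the exponential decay rate of the expected state, and let $h$ be the Shannon capacity of the latencies. Whenever the best periodic rate is finite, we prove that
$$\sum_{j\ge 0}\ \sup_{d>j}\,(d-j)\,g_d\le h,\qquad\text{and hence}\qquad g_d\le \frac{2h}{d(d+1)}.$$
For any two or more modes with prescribed latencies, and axes of unrestricted dimension, the closure of the set of possible gain sequences consists exactly of the nonnegative, nonincreasing solutions of the first inequality. As a consequence, if an admissible set of schedules $\Gamma$ has margin larger than $|\Gamma|^{4/(d(d+1))}$, its elements can be concatenated into a stabilizing periodic schedule. This exponent cannot be lowered.

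## 1 Introduction

The time that a robot spends processing a measurement determines both the quality of the measurement and how long the previous control input is held. Aldana-López, Aragüés and Sagüés [1] treat this latency as a decision variable. They reduce the dynamics of the expected state to a switched linear system and stabilize it with *admissible sets of schedules*: finite lists of mode sequences such that every state is contracted by some sequence on the list. The scheduler consults the state to select one.

The mobile robot in [1, Section 6.2] has a feature that the general theory does not use. It consists of three copies of the same double integrator, served by one perception system. Each scheduling decision therefore acts in the same way on three unrelated error vectors. The same happens when identical robots share a perception schedule. One expects state-dependent scheduling to lose its advantage as copies are added, and it is natural to ask how fast.

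This work answers the question for the decay rate of the expected state. With $d$ identical axes, the largest possible advantage over periodic scheduling is inversely proportional to the triangular number $d(d+1)/2$. Moreover, the advantages for different values of $d$ draw on one common budget, which depends only on the latencies. When the dimension of an axis is unrestricted, this budget describes all possible sequences of advantages, up to closure.

### 1.1 Related work

State-dependent switching can stabilize systems that no periodic switching stabilizes [2]. The covering condition behind admissible sets is due to Fiacchini and Jungers [3]. Its convex relaxation characterizes periodic stabilizability [4]. Jungers and Mason [5] introduced the stabilizability radius $\tilde\rho$, the feedback counterpart of the joint spectral subradius $\check\rho$. Their undecidability proof uses $n$ copies of an $n$-dimensional system to remove the advantage of feedback. That is the elementary case $d\ge n$ of our problem, whose substance lies in the range $d<n$.

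Lower bounds on $\tilde\rho$ were obtained in [6] by measuring the directions that one product can contract. The closest result to ours is that of Dettmann and Zhang [7, Theorem 2.6], who proved $\tilde\rho\ge\check\rho/D$ for any $D$ matrices. For $d$ identical copies, we replace $D$ by $D^{2/(d(d+1))}$ and show that no smaller factor is valid in all dimensions.

Testing a covering on $d$ random vectors, as in the rank reduction theorem of So, Ye and Zhang [8], leads only to the factor $D^{1/d}$. We use such a test as one step of an iteration, and the iteration produces the quadratic dependence on $d$. The capacity of symbols with unequal durations is Shannon's [9]. Our extremal systems use digit expansions, a familiar device in control under communication constraints [10].

### 1.2 Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. For a subspace $V$, $\|F\|_V$ is the norm of the restriction of $F$ to $V$, with $\|F\|_{\{0\}}=0$. The spectral radius is $\rho(\cdot)$. The eigenvalues of a symmetric matrix $P$ are $\lambda_1(P)\ge\dots\ge\lambda_n(P)$. Standard basis vectors are written $e_l$, concatenation is $\oplus$, and logarithms are natural.

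## 2 Problem statement

In the model of [1], there are $D\ge2$ perception modes with latencies $\Delta_1,\dots,\Delta_D>0$ and gains $L_1,\dots,L_D$. A schedule $p=\{p_k\}$ sets the sampling instants $\tau_0=0$ and $\tau_{k+1}=\tau_k+\Delta_{p_k}$. For a plant $(A,B)$ with state in $\mathbb R^n$, mode $i$ multiplies the expected state by
$$\Lambda_i=e^{A\Delta_i}+\int_0^{\Delta_i}e^{As}\,\mathrm ds\,BL_i .$$
We call the list $(\Lambda_i,\Delta_i)_{i=1}^D$ an *axis*. Any real $n\times n$ matrices arise in this way, by taking $A=0$, $B=I$ and $L_i=(\Lambda_i-I)/\Delta_i$. For a finite schedule $\gamma$ of length $\ell$, write
$$\Lambda^\gamma=\Lambda_{\gamma_{\ell-1}}\cdots\Lambda_{\gamma_0},\qquad \tau(\gamma)=\Delta_{\gamma_0}+\dots+\Delta_{\gamma_{\ell-1}}.$$

**Assumption 1.** The robot consists of $d$ decoupled copies of one axis, including its gains, and all copies follow the same schedule.

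Taking the expected states of the axes as columns gives
$$X[k+1]=\Lambda_{p_k}X[k],\qquad X[k]\in\mathbb R^{n\times d}.$$

**Definition 2.** The *feedback rate* $\beta_d$ is the supremum of all $b\in\mathbb R$ such that every $X[0]$ has a schedule with $e^{b\tau_k}X[k]\to0$. The *periodic rate* is
$$\beta_{\rm per}=\sup_\gamma\frac{-\log\rho(\Lambda^\gamma)}{\tau(\gamma)},$$
where $\gamma$ ranges over nonempty finite schedules. If $\beta_{\rm per}<\infty$, the *gain profile* of the axis is the sequence $g_d=\beta_d-\beta_{\rm per}$, $d\ge1$.

Taking determinants shows that $\beta_{\rm per}<\infty$ whenever all $\Lambda_i$ are invertible. The following facts are standard (compare [3,5]).

**Proposition 3.** *For every axis the following hold, where (i) and (ii) may be read with any norm on $\mathbb R^{n\times d}$.*

*(i) We have $b<\beta_d$ if and only if there is a finite set $\Gamma$ of nonempty finite schedules such that every $X\ne0$ satisfies $\|\Lambda^\gamma X\|<e^{-b\tau(\gamma)}\|X\|$ for some $\gamma\in\Gamma$.*

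*(ii) If $b<\beta_d$, there is a constant $C$ such that every $X[0]$ has a schedule with $\|X[k]\|\le Ce^{-b\tau_k}\|X[0]\|$ for all $k$.*

*(iii) We have $\beta_1\ge\beta_2\ge\cdots$, and $\beta_d=\beta_{\rm per}$ for $d\ge n$.*

**Proof.** The proofs of this and all later results are in Appendix B.

Setting $b=0$ in (i) shows that the robot has an admissible set of schedules exactly when $\beta_d>0$.

**Problem 4.** Given the latencies $\Delta_1,\dots,\Delta_D$, determine which gain profiles are possible.

The answer involves the *capacity* $h>0$ of the latencies and a functional $\mathcal B$ on nonnegative sequences, defined by
$$\sum_{i=1}^D e^{-h\Delta_i}=1,\qquad\qquad \mathcal B(g)=\sum_{j=0}^\infty\ \sup_{d>j}\,(d-j)\,g_d. \tag{1}$$
If all latencies equal $\Delta$, then $h=(\log D)/\Delta$. The solution has three parts:

- Section 3 shows that every gain profile satisfies $\mathcal B(g)\le h$.
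- Section 4 constructs axes with prescribed profiles, showing that this inequality is exact.
- Section 5 gives a test for when an admissible set can be replaced by one periodic schedule.

## 3 A capacity bound on the gain of feedback

**Theorem 5.** *For every axis with $\beta_{\rm per}<\infty$, all gains $g_d$ are finite and $\mathcal B(g)\le h$.*

Keeping only the terms $(d-j)g_d$ with $j=0,\dots,d-1$ gives the following.

**Corollary 6.** *For every axis with $\beta_{\rm per}<\infty$ and every $d\ge1$,*
$$\beta_d-\beta_{\rm per}\le\frac{2h}{d(d+1)}. \tag{2}$$

For unit latencies, $e^{-\beta_d}$ is the stabilizability radius of $\{I_d\otimes\Lambda_i\}$ and $e^{-\beta_{\rm per}}$ is the joint spectral subradius. Thus (2) reads
$$\tilde\rho(\{I_d\otimes\Lambda_i\})\ \ge\ D^{-2/(d(d+1))}\,\check\rho(\{\Lambda_i\}).$$

The proof builds one long schedule while tracking an ellipsoid that contains the image of the unit ball. Rescale the dynamics so that feedback keeps any $d$ directions bounded. If $j$ of these directions are prescribed, the other $d-j$ can be chosen at random. This reveals a schedule that holds the $j$ prescribed directions and increases the volume of the ellipsoid at rate at most $h/(d-j)$.

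We start with $j=0$. Each time the volume may have grown enough to make one more principal direction long, we increase $j$ and hold the $j$ longest directions. The durations of these phases are proportional to $d,d-1,\dots,1$, which explains the triangular number. Allowing a different $d$ in each phase gives $\mathcal B$.

**Definition 7.** A finite family $\mathcal F\subset\mathbb R^{n\times n}$ is *$d$-covering* if every subspace $V$ of dimension at most $d$ satisfies $\|F\|_V\le1$ for some $F\in\mathcal F$.

**Algorithm 1** (Construction of a state-independent product)

*Input:* integers $d_j>j$ and $d_j$-covering families $\mathcal F_j$ with $|\mathcal F_j|\le N$, for $j=0,\dots,n-1$, and a level $E>1$.

*Output:* a product $\Phi$ of members of these families.

1. Set $P\leftarrow I$ and $\Phi\leftarrow I$.
2. For $j=0,\dots,n-1$, repeat the following $s_j=\big\lfloor \log E\,/\log\big(2^nN^{2/(d_j-j)}\big)\big\rfloor$ times:
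   - Let $U$ be spanned by orthonormal eigenvectors of $P$ for $\lambda_1(P),\dots,\lambda_j(P)$.
   - Among the $F\in\mathcal F_j$ with $\|F\|_U\le1$, select one that minimizes $\det(I+F^\top F)$.
   - Set $P\leftarrow FPF^\top+I$ and $\Phi\leftarrow F\Phi$.

**Proposition 8.** *Let $S=\sum_js_j$, and let $K$ be the largest norm of a matrix in the input families. The output of Algorithm 1 satisfies*
$$\|\Phi\|^2\le1+S(K^2+1)E.$$

The matrix $P$ is the covariance of a system driven by unit noise. Thus the algorithm selects schedules from a covariance computed offline, and never consults the state.

## 4 Exactness of the bound

**Theorem 9.** *Fix latencies $\Delta_1,\dots,\Delta_D$ with $D\ge2$, and an integer $m\ge2$. Let $g_1\ge g_2\ge\dots\ge0$ satisfy $g_d=0$ for $d\ge m$ and $\mathcal B(g)<h$.*

*(i) Some axis with these latencies has $\beta_{\rm per}=0$ and $\beta_d=g_d$ for all $d$. Its dimension may exceed $m$, and its matrices may be singular.*

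*(ii) For every $\varepsilon>0$, some axis with these latencies and invertible matrices has $|\beta_{\rm per}|<\varepsilon$ and $|\beta_d-g_d|<\varepsilon$ for all $d$.*

*(iii) If all latencies equal $\Delta$ and $\mathcal B(g)<h-\log(m^22^m)/\Delta$, then (i) holds in dimension $n=m$ with invertible upper triangular matrices.*

Theorems 5 and 9 solve Problem 4 up to closure.

**Corollary 10.** *Fix the latencies and allow axes of all dimensions. The closure of the set of gain profiles, under coordinatewise convergence, is*
$$\{g:\ g_1\ge g_2\ge\dots\ge0,\ \ \mathcal B(g)\le h\}.$$
*The same holds if only invertible matrices are allowed. In particular, the constant in (2) is optimal for every $d$ and every choice of latencies.*

**Remark 12.** Apply Theorem 9(i) with $g_1=\dots=g_d>0$ small and $g_{d+1}=0$. For any two latencies and any $d$, this gives an axis of which $d$ copies have an admissible set of schedules, while $d+1$ copies have none.

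## 5 From admissible sets to periodic schedules

Fix any positive definite $M_0\in\mathbb R^{nd\times nd}$ and put $\|X\|_0^2=\mathrm{vec}(X)^\top M_0\,\mathrm{vec}(X)$. Define the *margin* $R$ of a finite set of schedules $\Gamma$ by
$$\frac1R=\max_{\|X\|_0=1}\ \min_{\gamma\in\Gamma}\|\Lambda^\gamma X\|_0^2. \tag{3}$$
By homogeneity, $R$ is the value of the nonconvex program of [1, Section 4], and $\Gamma$ is admissible exactly when $R>1$. A larger margin certifies more.

**Theorem 13.** *Let Assumption 1 hold, and let $\Gamma$ be a nonempty finite set of nonempty finite schedules.*

*(i) Suppose there are numbers $R_\gamma>1$ such that every $X$ satisfies $R_\gamma\|\Lambda^\gamma X\|_0^2\le\|X\|_0^2$ for some $\gamma\in\Gamma$, and*
$$\sum_{\gamma\in\Gamma}R_\gamma^{-d(d+1)/4}<1.$$
*Then some concatenation $\omega$ of elements of $\Gamma$ has $\rho(\Lambda^\omega)<1$.*

*(ii) In particular, such an $\omega$ exists if $R>|\Gamma|^{4/(d(d+1))}$.*

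*(iii) For every $d$ and every $0<\kappa<4/(d(d+1))$, there are an axis of dimension $d+1$ with invertible matrices and a set $\Gamma$ with $R>|\Gamma|^\kappa$ for $M_0=I$, such that $\rho(\Lambda^\omega)\ge1$ for every finite schedule $\omega$.*

**Remark 14.** For $M_0=I$ and fixed $d$, combining [4] with rank reduction [8] gives a threshold of order $|\Gamma|^{2/d}$, up to a logarithmic factor. For three axes, Theorem 13 replaces $|\Gamma|^{2/3}$ by $|\Gamma|^{1/3}$. Repeating $\omega$ stabilizes any number of copies of the axis, although the certificate concerns only $d$ of them.

## 6 Examples

### 6.1 Particle mobile robot

Consider the robot of [1, Section 6.2], with the same gains on its three axes. Here $n=2$ and $d=3$, so Proposition 3 gives $\beta_3=\beta_{\rm per}$. State-dependent scheduling cannot improve its asymptotic decay rate, although it may improve a finite-horizon cost.

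Suppose also that $M_0=I_3\otimes H$. The singular matrices $G(\lambda)$ of [1, Section 4.1] then have nullity divisible by three, so this robot lies outside the generic case treated there. Its margin is nevertheless easy to compute. We have $\|\Lambda^\gamma X\|_0^2=\operatorname{tr}((\Lambda^\gamma)^\top H\Lambda^\gamma XX^\top)$, and $XX^\top$ ranges over all positive semidefinite $2\times2$ matrices. The minimax theorem therefore turns (3) into a semidefinite program of the kind studied in [4]:
$$\frac1R=\min\Big\{t:\ \sum_\gamma\eta_\gamma(\Lambda^\gamma)^\top H\Lambda^\gamma\preceq tH,\ \ \eta_\gamma\ge0,\ \ \sum_\gamma\eta_\gamma=1\Big\}.$$

### 6.2 Axes of higher order

Keep the latencies of that robot, $\Delta_1=1/30$ s and $\Delta_2=4/30$ s. Then $z=e^{-h/30}$ solves $z+z^4=1$, so $h\approx9.67\ \mathrm s^{-1}$. Over axes of all dimensions, the suprema of $g_1$, $g_2$ and $g_3$ are $h$, $h/3\approx3.22\ \mathrm s^{-1}$ and $h/6\approx1.61\ \mathrm s^{-1}$.

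These values cannot be approached simultaneously. For instance, the first two terms of $\mathcal B$ give $g_1+g_2\le h$. An axis for which feedback gains nearly $h$ loses nearly all of that gain as soon as a second copy shares its schedule.

## 7 Conclusion

For robots with identical axes, the gains of state-dependent over periodic perception scheduling obey one capacity inequality. Over axes of all dimensions, that inequality is exact up to closure. It also gives the optimal exponent in a margin test for replacing an admissible set by a periodic schedule.

The results concern the expected state and exactly identical axes, and the extremal axes are built for the purpose. We have not determined the exact set of profiles when both $n$ and $D$ are fixed, nor whether $\mathcal B(g)=h$ can be attained.

## Appendix A: Schedules of a given duration

Let $\bar\Delta=\max_i\Delta_i$. For $T>0$, let $\mathcal W_T$ be the set of finite schedules $\gamma$ with $\tau(\gamma)\ge T$ whose proper prefixes all have duration less than $T$.

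**Lemma A.1.** *Every infinite schedule has exactly one prefix in $\mathcal W_T$. Each $\gamma\in\mathcal W_T$ satisfies $T\le\tau(\gamma)<T+\bar\Delta$, and*
$$e^{hT}\le|\mathcal W_T|\le e^{h(T+\bar\Delta)}.$$

**Proof.** The first two claims follow from the definition. Draw modes independently with probabilities $e^{-h\Delta_i}$, which sum to one by (1). The first claim gives $\sum_{\gamma\in\mathcal W_T}e^{-h\tau(\gamma)}=1$, and the second then gives both bounds. ∎

## Appendix B: Proofs

### B.1 Proof of Proposition 3

Let $b<\beta_d$. Every $X$ of unit norm has a nonempty finite schedule $\gamma$ with $e^{b\tau(\gamma)}\|\Lambda^\gamma X\|<1$. This condition is open in $X$, so compactness of the unit sphere yields a finite set $\Gamma$.

Conversely, given $\Gamma$ as in (i), the continuous function $\min_{\gamma\in\Gamma}e^{b\tau(\gamma)}\|\Lambda^\gamma X\|$ has maximum less than one on the unit sphere. This remains true with some $b'>b$ in place of $b$. Concatenating minimizing schedules for $b'$ gives
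$$\|X[k]\|\le Ce^{-b'\tau_k}\|X[0]\|,$$
where $C$ accounts for the finitely many prefixes of elements of $\Gamma$. Hence $\beta_d\ge b'>b$. This proves (i) and (ii).

Appending a zero column shows that $\beta_{d+1}\le\beta_d$. Repeating a finite schedule shows that $\beta_d\ge\beta_{\rm per}$, by Gelfand's formula. Finally, let $d\ge n$ and $b<\beta_d$. Applying (i) to $X=[\,I\ \ 0\,]$ gives a schedule $\gamma$ with $\rho(\Lambda^\gamma)\le\|\Lambda^\gamma\|<e^{-b\tau(\gamma)}$. Thus $\beta_{\rm per}>b$, which proves (iii). ∎

### B.2 Proof of Proposition 8

We first bound the determinant selected at each step.

**Lemma B.1.** *Let $\mathcal F$ be $d$-covering with $|\mathcal F|\le N$, and let $U$ be a subspace of dimension $j<d$. Some $F\in\mathcal F$ satisfies*
$$\|F\|_U\le1,\qquad \det(I+F^\top F)\le2^nN^{2/(d-j)}.$$

**Proof.** Put $r=d-j$ and $\mathcal F_U=\{F\in\mathcal F:\|F\|_U\le1\}$. For any $Z\in\mathbb R^{n\times r}$, the subspace $U+\operatorname{range}Z$ has dimension at most $d$. Hence some $F\in\mathcal F_U$ has $\|FZ\|_{\rm F}\le\|Z\|_{\rm F}$, and so
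$$\sum_{F\in\mathcal F_U}e^{-\|FZ\|_{\rm F}^2/2}\ \ge\ e^{-\|Z\|_{\rm F}^2/2}.$$
Let $Z$ have independent standard Gaussian entries. Each column $z$ satisfies $\mathbb E\,e^{-\|Fz\|^2/2}=\det(I+F^\top F)^{-1/2}$. Taking expectations gives
$$\sum_{F\in\mathcal F_U}\det(I+F^\top F)^{-r/2}\ \ge\ 2^{-nr/2}.$$
One term is at least $2^{-nr/2}/N$, as required. ∎

Now consider Algorithm 1. By induction, $P\succeq I$ and $P\succeq\Phi\Phi^\top$ at every step. Sylvester's determinant identity and $P^{-1}\preceq I$ give
$$\det(FPF^\top+I)=\det P\,\det(P^{-1}+F^\top F)\le\det P\,\det(I+F^\top F).$$
By Lemma B.1 and the choice of $s_j$, each phase, and each initial part of a phase, multiplies $\det P$ by at most $E$. Therefore $\det P\le E^{j+1}$ throughout phase $j$.

All eigenvalues of $P$ are at least one, so $\lambda_{j+1}(P)^{j+1}\le\det P$. Hence $\lambda_{j+1}(P)\le E$ throughout phase $j$. If $\Pi_U$ is the orthogonal projector onto $U$, it follows that
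$$P\preceq\lambda_1(P)\,\Pi_U+EI.$$
Since $\|F\Pi_U\|\le1$, we obtain
$$\lambda_1(FPF^\top+I)\le\lambda_1(P)+K^2E+1.$$
Summing over the $S$ steps gives $\|\Phi\|^2\le\lambda_1(P)\le1+S(K^2+1)E$. ∎

### B.3 Proof of Theorem 5

For $j=0,\dots,n-1$, fix an integer $d_j$ with $j<d_j\le n$ and a real number $b_j<\beta_{d_j}$. Given a subspace $V$ of dimension at most $d_j$, apply Proposition 3(ii) to a matrix whose nonzero columns form an orthonormal basis of $V$. Stop the resulting schedule at its prefix in $\mathcal W_T$. By Lemma A.1, there is a constant $C\ge1$, independent of $T$, such that each family
$$\mathcal F_j=\{C^{-1}e^{b_jT}\Lambda^\gamma:\ \gamma\in\mathcal W_T\}$$
is $d_j$-covering. Each has at most $N=e^{h(T+\bar\Delta)}$ members.

Run Algorithm 1 on these families, with $E$ large enough that $S\ge1$. Its output is
$$\Phi=C^{-S}\exp\Big(T\sum_js_jb_j\Big)\Lambda^\omega,$$
where $\omega$ is a concatenation of $S$ elements of $\mathcal W_T$. By the definition of $\beta_{\rm per}$,
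$$\|\Lambda^\omega\|\ge e^{-\beta_{\rm per}\tau(\omega)}\ge\exp\big(-\beta_{\rm per}ST-|\beta_{\rm per}|S\bar\Delta\big).$$
Put $C'=\log C+|\beta_{\rm per}|\bar\Delta$. Proposition 8 yields
$$\sum_{j=0}^{n-1}s_j\big[(b_j-\beta_{\rm per})T-C'\big]\le\tfrac12\log\big(1+S(K^2+1)E\big).$$

For fixed $T$, the number $K$ is fixed and $S=O(\log E)$. Dividing by $\frac12\log E$ and letting $E\to\infty$ gives
$$\sum_{j=0}^{n-1}\frac{(b_j-\beta_{\rm per})T-C'}{\frac n2\log2+h(T+\bar\Delta)/(d_j-j)}\le1.$$
Letting $T\to\infty$, we obtain
$$\sum_{j=0}^{n-1}(d_j-j)(b_j-\beta_{\rm per})\le h.$$

Now let $b_j\uparrow\beta_{d_j}$. Since the $d_j$ were arbitrary, all gains are finite, and $\sum_j(d_j-j)g_{d_j}\le h$. Because $g_d=0$ for $d\ge n$, the terms of $\mathcal B(g)$ with $j\ge n$ vanish, and every other supremum is attained at some $d\le n$. Choosing each $d_j$ to attain it completes the proof. ∎

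### B.4 Proof of Theorem 9

We first construct matrices with the required rates, and then encode them by perception modes. An *instruction* is an upper triangular $m\times m$ matrix with positive diagonal, which may depend on a duration $t$.

**Lemma B.2.** *Let $g$ be as in Theorem 9, let $h'>\mathcal B(g)$, and let $T'>0$. There is a list of at most $m^22^me^{h'T'}$ instructions, including the identity, with the following properties.*

*(a) Assign to each instruction any duration in $(0,T']$. For $1\le d<m$, every $Y\in\mathbb R^{m\times d}$ has an infinite sequence of instructions along which its image has norm $O(e^{-g_dt})$, where $t$ is the accumulated duration.*

*(b) For $1\le d\le m$, every product $\Psi$ of instructions, with individual durations in $(0,T']$ and total duration $t$, satisfies $\max_{l\le d}\Psi_{ll}\ge e^{-g_dt}$.*

**Proof.** Let $c_j=\max_{d>j}(d-j)g_d$, so that $c_0+\dots+c_{m-1}=\mathcal B(g)<h'$. Choose positive weights $\theta_1,\dots,\theta_m$ with sum one and $\theta_i\ge c_{i-1}/h'$. Set
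$$q_{d,i}=\big\lceil e^{g_dT'/\theta_i}\big\rceil .$$
We describe the instructions by their action on the rows $y_1,\dots,y_m$ of a matrix:

- The identity leaves all rows unchanged.
- The *shears* are $y_i\leftarrow y_i\pm y_l$, for $i<l$.
- A *digit instruction* $(d,i,a)$ is specified by $1\le d<m$, $1\le i\le d+1$, and digits $a_{i+1},\dots,a_{d+1}\in\{0,\dots,q_{d,i}-1\}$. It performs $y_i\leftarrow q_{d,i}\,y_i-\sum_{l=i+1}^{d+1}a_ly_l$ and then multiplies all rows by $e^{-g_dt}$, where $t$ is its duration.

Since $(d+1-i)g_d\le c_{i-1}\le h'\theta_i$, each pair $(d,i)$ contributes
$$q_{d,i}^{\,d+1-i}\le2^{m-1}e^{h'T'}$$
digit instructions. There are at most $m^2$ such pairs and at most $m^2$ other instructions. This gives the stated count.

For (a), the first $d+1$ rows of $Y$ are linearly dependent. Taking the first index that occurs in a dependence, we get
$$y_i=\sum_{l=i+1}^{d+1}\xi_ly_l \tag{4}$$
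for some $i\le d+1$. The sum is empty if $i=d+1$. A shear $y_i\leftarrow y_i\pm y_l$ with $i<l\le d+1$ preserves the form of (4) and changes $\xi_l$ by $\pm1$. After finitely many shears, all $\xi_l$ lie in $[0,1)$.

Now apply $(d,i,a)$ with $a_l=\lfloor q_{d,i}\xi_l\rfloor$. Relation (4) then holds with the new coefficients $q_{d,i}\xi_l-a_l\in[0,1)$, so this step can be repeated indefinitely. Each step multiplies every row other than $y_i$ by $e^{-g_dt}$, where $t$ is its duration. By (4), $\|y_i\|$ is at most the sum of the norms of the other rows. This proves (a).

For (b), fix $d$ and put $\Theta=\theta_1+\dots+\theta_d\le1$. The weighted geometric mean
$$\psi(F)=\prod_{l\le d}F_{ll}^{\theta_l/\Theta}$$
is multiplicative on upper triangular matrices with positive diagonal, and it is at most $\max_{l\le d}F_{ll}$. It therefore suffices to show that $\psi\ge e^{-g_dt}$ for a single instruction of duration $t$.

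The identity and the shears have $\psi=1$. Consider a digit instruction $(d',i,a)$. If $d'\ge d$, all its diagonal entries are at least $e^{-g_{d'}t}\ge e^{-g_dt}$. If $d'<d$, then $i\le d$, and
$$\psi=e^{-g_{d'}t}\,q_{d',i}^{\theta_i/\Theta}\ \ge\ e^{-g_{d'}t}\,q_{d',i}^{\theta_i}\ \ge\ e^{g_{d'}(T'-t)}\ \ge\ 1.$$
This proves (b). ∎

In parts (i) and (iii), Proposition 3(iii) shows that it is enough to establish
$$\beta_d\ge g_d\ \ (d<m),\qquad\beta_d\le g_d\ \ (d\le m),\qquad\beta_{\rm per}\ge0. \tag{5}$$

*Part (iii).* Use Lemma B.2 with $T'=\Delta$ and $h'=h-\log(m^22^m)/\Delta$. There are at most $e^{h\Delta}=D$ instructions. Assign one mode to each, and assign the identity to any remaining modes. Property (a) gives the first inequality in (5). Property (b), with $X[0]=[e_1,\dots,e_d]$, gives the second. The identity mode gives the third.

*Part (i).* Choose $h'$ with $\mathcal B(g)<h'<h$, and put $T'=T+2\bar\Delta$. A *block* is a schedule consisting of mode 2 followed by an element of $\mathcal W_T$. By Lemma A.1, there are at least $e^{hT}$ blocks, each of duration at most $T'$. Fix $T$ so large that $e^{hT}\ge m^22^me^{h'T'}$.

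Assign a different block to each instruction, and assign the identity to the remaining blocks. Let $F_\nu$ be the instruction of block $\nu$, evaluated at duration $\tau(\nu)$.

Let $\mathcal Q$ be the finite set of proper prefixes of blocks, including the empty prefix $\varnothing$. On $\mathbb R^{\mathcal Q}\otimes\mathbb R^m$, define the matrix of mode $\mu$ by
$$\Lambda_\mu(e_u\otimes y)=\begin{cases}e_\varnothing\otimes y,&u=\varnothing\text{ and }\mu\ne2,\\ e_{u\oplus\mu}\otimes y,&u\oplus\mu\in\mathcal Q,\\ e_\varnothing\otimes F_{u\oplus\mu}\,y,&u\oplus\mu\text{ is a block.}\end{cases}$$
The three cases are disjoint and exhaustive.

Applying mode 1 a total of $\lceil T/\Delta_1\rceil$ times completes every unfinished block. This maps the whole space into $e_\varnothing\otimes\mathbb R^m$, on which $\Lambda_1$ is the identity. Thus $\rho(\Lambda_1)=1$ and $\beta_{\rm per}\ge0$.

After this initial segment, any state has the form $e_\varnothing\otimes Y$. A block $\nu$ maps it to $e_\varnothing\otimes F_\nu Y$, and the norm does not change before the last step of the block. Property (a) gives $\beta_d\ge g_d$ for $d<m$.

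For $d\le m$, start from the state with columns $e_\varnothing\otimes e_1,\dots,e_\varnothing\otimes e_d$. Under any schedule, the columns of $X[k]$ are $e_u\otimes\Psi e_l$ for some $u\in\mathcal Q$. Here $\Psi$ is the product of the instructions of the completed blocks, whose total duration is at most $\tau_k$. Property (b) gives
$$\|X[k]\|\ge\max_{l\le d}\Psi_{ll}\ge e^{-g_d\tau_k}. \tag{6}$$
Hence $\beta_d\le g_d$, and (5) holds.

*Part (ii).* Replace each matrix of part (i) by $\Lambda_\mu+\eta I$, which is invertible for all sufficiently small $\eta>0$. Group the basis vectors $e_u\otimes e_l$ according to $l$. The matrices are then block upper triangular, with entrywise nonnegative diagonal blocks. Consequently, the entries in the diagonal blocks of any product are nondecreasing in $\eta$.

The numbers $\Psi_{ll}$ in (6) are such entries at $\eta=0$, and they are also entries of $X[k]$. Thus the bound $\|X[k]\|\ge e^{-g_d\tau_k}$ persists. The perturbed rates satisfy $\beta_d\le g_d$ for $d\le m$, and hence for all $d$.

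In the other direction, for each $d\le n=m|\mathcal Q|$, take the set $\Gamma$ given by Proposition 3(i) for the unperturbed axis and $b=g_d-\varepsilon$. By compactness of the unit sphere, the condition in Proposition 3(i) still holds for small $\eta$. The perturbed rates therefore satisfy $\beta_d>g_d-\varepsilon$ for all $d\le n$. Finally, $\beta_{\rm per}$ and all $\beta_d$ with $d>n$ equal $\beta_n$. ∎

### B.5 Proof of Corollary 10

On nonnegative sequences, $\mathcal B$ is a supremum of linear forms that each involve finitely many coordinates. The stated set is therefore closed. It contains all gain profiles by Proposition 3 and Theorem 5.

Conversely, take $g$ in this set. Replace its entries with index $d\ge m$ by zero, and multiply the result by $1-1/m$. These sequences satisfy the hypotheses of Theorem 9 and converge coordinatewise to $g$ as $m\to\infty$. Parts (i) and (ii) of that theorem give the two closure statements.

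The sequence with $g_1=\dots=g_d=2h/(d(d+1))$ and all later entries zero has $\mathcal B(g)=h$. This proves that (2) is optimal. ∎

### B.6 Proof of Theorem 13

For (i), the case $|\Gamma|=1$ is immediate. Otherwise, regard the matrices $\Lambda^\gamma$, $\gamma\in\Gamma$, as the modes of a new axis with latencies $\frac12\log R_\gamma$. The contraction hypothesis shows that this axis has $\beta_d\ge1$. Its capacity $h_\Gamma$ solves $\sum_\gamma R_\gamma^{-h_\Gamma/2}=1$, so the hypothesis on the sum gives $h_\Gamma<d(d+1)/2$.

The periodic rate of the new axis is either infinite or, by Corollary 6, at least
$$1-\frac{2h_\Gamma}{d(d+1)}>0.$$
In both cases, some product of its matrices has spectral radius less than one.

For (ii), apply (i) with all $R_\gamma$ equal to one number strictly between $|\Gamma|^{4/(d(d+1))}$ and $R$.

For (iii), take unit latencies and $m=d+1$. For large $D$, there are numbers $b$ and $\bar g$ with
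$$\frac\kappa2\log D<b<\bar g<\frac{2}{d(d+1)}\big(\log D-\log(m^22^m)\big).$$
Apply Theorem 9(iii) to $g_1=\dots=g_d=\bar g$ and $g_{d+1}=0$. This gives an axis of dimension $d+1$, with invertible matrices, such that $\beta_d=\bar g$ and $\beta_{\rm per}=0$. In particular, every product has spectral radius at least one.

Let $\Gamma$ consist of all $D^k$ schedules of length $k$. By Proposition 3(ii) in the Frobenius norm, its margin for $M_0=I$ satisfies $R\ge C^{-2}e^{2bk}$, with $C$ independent of $k$. For large $k$, this exceeds $D^{\kappa k}=|\Gamma|^\kappa$. ∎
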